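# Maximum Likelihood Estimation of Forbidden Transitions in Gaussian hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variances of a Gaussian hidden Markov model differ, a zero of the transition matrix can be estimated faster than $n^{-1/2}$. The exact exponent $r$ is found for every irreducible aperiodic chain and every dimension. If a single transition is affected, its estimate has a non-Gaussian limit law and is exactly zero with probability tending to $r$.

**Keywords:** Gaussian hidden Markov models, boundary parameter, infinite Fisher information, stable law

## 1. Introduction

In a hidden Markov model (HMM), a finite Markov chain $(X_t)$ is seen only through conditionally independent observations $(Y_t)$. The zeros of its transition probability matrix (t.p.m.) say which changes of regime cannot occur. When they are not known beforehand, the likelihood is maximized over all stochastic matrices.

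For Gaussian HMMs with state-dependent variances, Alexandrovich [2] removes the singularities of the likelihood by a penalty, assuming only that the t.p.m. is irreducible. His asymptotic normality theorem rests on Bickel et al. [6], where the true parameter must be an interior point. That condition is checked for the variances, but it also requires positive transition probabilities. We ask what the estimator does at a zero of the t.p.m.

Classical boundary theory (Chernoff [9], Self and Liang [15]) suggests the rate $n^{-1/2}$ and, for a single zero, an atom of mass $1/2$. Bartolucci [3] develops this theory for latent Markov models with categorical responses. Abraham et al. [1] study a different irregularity of HMMs, which occurs near independence.

The closest results concern i.i.d. samples from $(1-\varepsilon)f_0+\varepsilon f_1$. For $f_0=N(0,1)$ and $f_1=N(0,\sigma^2)$ with $\sigma^2>2$, the information at $\varepsilon=0$ is infinite (Chen and Li [8]), and the detection exponent is $1-\sigma^{-2}$ (Cai et al. [7]). For known components, Battey et al. [4] show that the estimated weight vanishes with limiting probability $1/\kappa$ when $f_1/f_0$ is attracted to a stable law of index $\kappa$. The link between the atom and the stable index is theirs.

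In our problem no component is rare, all parameters are unknown, and a forbidden transition can be imitated by allowed paths of any length. We show that the rate is given by a variational problem over these paths. It involves the transition graph and the covariances, but neither the means nor the values of the positive transition probabilities.

For example, take two univariate states with $\sigma_1^2>3\sigma_2^2$, and let only the transition $1\to1$ be forbidden. Then its estimate has scale $n^{-r+o(1)}$, and

$$\mathbb P(\hat\Phi_{11}=0)\to r=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

The main difficulty is to prove regular variation of the score, which depends on the whole observation sequence. We do this by dilating a window of $o(\log n)$ observations, without identifying the configurations that make the score large.

## 2. The model and main results

The following notation is used throughout.

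| Notation | Meaning |
|---|---|
| $\theta=(\Phi,\nu)$ | t.p.m. and state-dependent parameters $\nu=(\mu_k,\Sigma_k)_{k\le K}$ |
| $f_k$ | density of $N(\mu_k,\Sigma_k)$ on $\mathbb R^d$ |
| $E_e$ | matrix with entry 1 at $e=(i,j)$ and zeros elsewhere |
| $\tilde O(x_n)$ | $O_P(n^\delta x_n)$ for every $\delta>0$ |
| negligible | $O(n^{-k})$ for every $k$ |

Table 1: **Notation**

**Definition 1.** Under $\mathbb P$, $(X_t,Y_t)_{t\in\mathbb Z}$ is a stationary Gaussian HMM with parameter $\theta_0=(\Phi_0,\nu_0)$. Its $K$ normal laws are distinct, and $\Phi_0$ is irreducible and aperiodic with stationary distribution $\pi$. A pair $e=(i,j)$ is *forbidden* if $\Phi_{0,e}=0$ and *allowed* otherwise. The set of forbidden pairs is $\mathcal Z$.

For a fixed positive initial distribution $\alpha$, the likelihood is

$$\mathcal L_n(\theta)=\sum_{x_1,\dots,x_n}\alpha_{x_1}\prod_{t=1}^{n-1}\Phi_{x_tx_{t+1}}\prod_{t=1}^nf_{x_t}(Y_t).\tag{1}$$

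We write $P_\theta^n$ for the law with this density. The law $P^n_{\theta_0}$ and the stationary law of the sample have bounded densities with respect to each other.

**Definition 2.** Let $p_n(\nu)$ be continuously differentiable, with $\nabla p_n=o(\sqrt n)$ uniformly near $\nu_0$. A *penalized MLE* is a consistent estimator $\hat\theta=(\hat\Phi,\hat\nu)$ which, with probability tending to one, maximizes $\log\mathcal L_n+p_n$ over a fixed neighbourhood of $\theta_0$ in the parameter space.

After relabelling, this covers the two-stage estimator of [2] with the penalty $-n^{-1}\sum_k\sigma_k^{-2}$ proposed there. It also covers the ordinary MLE with $\nu$ restricted to a compact neighbourhood of $\nu_0$, which is consistent by Leroux [13]. From now on $\hat\theta$ is any penalized MLE.

**Definition 3.** For a finitely supported sequence $y=(y_t)_{t\in\mathbb Z}$ in $\mathbb R^d$, the *cost* of a state path $x$ is
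$$\frac12\sum_ty_t^{\mathsf T}\Sigma_{0,x_t}^{-1}y_t.$$
Let $D(y)$ be the least cost of a path with only allowed transitions. For $e\in\mathcal Z$, let $D_e(y)$ be the least cost of a path with $(x_0,x_1)=e$ and all other transitions allowed. Put

$$\rho_e=1-\inf_{y\ne0}\frac{D_e(y)}{D(y)},\qquad r_e=\max\{\rho_e,\tfrac12\}.\tag{2}$$

Both least costs are comparable to $|y|^2$, and they agree if $y$ is supported at one distant time. Hence $0\le\rho_e<1$.

The first theorem holds for every pattern of zeros. Its second part shows that $r_e$ is the exact statistical threshold.

**Theorem 4 (Rate).** *Let $e=(i,j)\in\mathcal Z$.*

*(a) $\hat\Phi_e=\tilde O(n^{-r_e})$.*

*(b) Obtain $\theta_\varepsilon$ from $\theta_0$ by multiplying row $i$ by $1-\varepsilon$ and placing $\varepsilon$ at $e$. For $\varepsilon=n^{-s}$, the total variation distance between $P^n_{\theta_\varepsilon}$ and $P^n_{\theta_0}$ tends to $1$ if $0<s<r_e$, and to $0$ if $s>r_e$.*

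To describe the limit law, let $1/2<\rho<1$ and $\kappa=1/\rho$. Let $(z_k)$ be a Poisson process on $(0,\infty)$ with intensity $\kappa z^{-\kappa-1}dz$, and set

$$G(u)=\lim_{\eta\downarrow0}\Big(\sum_{z_k>\eta}\frac{z_k}{1+uz_k}-\frac{\eta^{1-\kappa}}{1-\rho}\Big),\qquad u_\rho^*=\inf\{u\ge0:G(u)\le0\}.$$

We have $G(u)=G(0)-\sum_kuz_k^2/(1+uz_k)$, where $\sum z_k^2<\infty$ and $\sum z_k=\infty$ almost surely. Thus $G$ is continuous and decreases to $-\infty$.

**Theorem 5 (Limit law).** *Suppose that $\rho=\rho_e>1/2$ for one $e\in\mathcal Z$, and that $\rho_{e'}<1/2$ for all other $e'\in\mathcal Z$. There are constants $b_n=n^{\rho+o(1)}$ such that*

$$b_n\hat\Phi_e\xrightarrow{d}u_\rho^*,\qquad \mathbb P(\hat\Phi_e=0)\to\rho .$$

Zeros known in advance may be held fixed. The proofs are unchanged if $\mathcal Z$ then denotes the remaining zeros. In this way Theorem 5 applies to any single edge with $\rho_e>1/2$, whatever the rest of the graph.

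Let $\vartheta$ consist of the free parameters of the submodel in which all forbidden entries are zero. Define $\hat\vartheta$ by deleting these entries from $\hat\theta$ and renormalizing the rows. The next theorem gives a condition under which ignorance of the zeros costs nothing asymptotically.

**Theorem 6 (Asymptotic normality).** *If $\rho_e>1/2$ for all $e\in\mathcal Z$, then the Fisher information $I_\circ$ of the submodel is nonsingular and*

$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,I_\circ^{-1}).$$

In the following examples we drop the index $0$ of the true parameter.

**Proposition 7.** *(a) All $\rho_e$ vanish if the covariances are equal. They also vanish if some state $k$ has $\Phi_{kk}>0$ and $\Sigma_k\succeq\Sigma_l$ for all $l$.*

*(b) Let $s>1$. Then $\rho_e=(s-1)/(s+1)$ in each of the following cases.*

1. *$d=1$, $e=(1,1)\in\mathcal Z$, $\Phi_{12}\Phi_{21}\Phi_{22}>0$, $\sigma_1^2=s\sigma_2^2$, and $\sigma_k^2\le\sigma_2^2$ for $k\ge3$.*
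2. *$d=2$, $K=3$, $e=(1,3)\in\mathcal Z\subset\{(1,3),(3,1)\}$, $\Sigma_1=\operatorname{diag}(s,1)$, $\Sigma_2=I$, and $\Sigma_3=\operatorname{diag}(1,s)$.*

*Proof.* In (a), an allowed path minimizes the cost among all paths.

For (b), take a path attaining $D_e(y)$. In case 1, first replace every state other than 1 by 2, which does not increase the cost. In both cases, replace by state 2 whichever of $x_0,x_1$ contributes less to the cost. The resulting path is allowed, so $D\le\frac{s+1}2D_e$. Equality holds for $y_0=y_1=1$ in case 1, and for $y_0=(1,0)$, $y_1=(0,1)$ in case 2, with all other $y_t=0$. □

Thus in one dimension a fast rate requires that no widest state can follow itself. In two dimensions it occurs for arbitrarily persistent chains.

## 3. Proofs

Positive constants $c,C$ do not depend on $n$ and may change between lines. Fix $m$ with $\Phi_0^m>0$, and put

$$a=(\log\log n)^{1/4},\quad N=\Big\lceil\frac{\log n}{a}\Big\rceil,\quad M=\Big\lceil\frac{\log n}{\sqrt a}\Big\rceil,\quad L=\lceil\log^2n\rceil,\quad\gamma_n=\frac{\log n}{\sqrt n}.$$

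Then $N=o(M)$ and $M=o(\log n)$. Let $I_t=[t-L,t+L]$. *Step $t$* is the transition from time $t$ to $t+1$. A *path sum* is a sum over state paths of products of weights and densities, as in (1).

Two tools are proved in the appendices. By Lemma 13, ratios of path sums are determined by short windows on an event $\Omega_n$ with negligible complement. By Lemma 14, $|\hat\theta-\theta_0|\le\gamma_n$ with probability tending to one.

### 3.1. Preliminary results on path sums

Let $S$ be a finite set of pairs $(t,e)$ with distinct times. In the stationary model, replace $\Phi_0$ by $E_e$ at step $t$ for each $(t,e)\in S$. This gives a measure $Q_S$ on observation sequences with mass at most one. For $S=\{(t,(i,j))\}$ its mass is $\pi_i$.

**Lemma 8.** *The density $W_S=dQ_S/d\mathbb P$ exists. For some $q_0\in(1,2)$, $\sup_{|S|\le2}\mathbb EW_S^{q_0}<\infty$.*

*Proof.* Let $J$ consist of the times within distance $m$ of a time in $S$. The entries of $\Phi_0^k$, $k\ge m$, are bounded below uniformly. So the modified law of $X_{J^c}$ has density at most $C^{|S|}$ with respect to its true law.

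Given $X_{J^c}$, the observations outside $J$ have the same law in both models and are independent of $Y_J$. The two conditional densities $g_1,g_0$ of $Y_J$ are mixtures of products of the $f_k$. By joint convexity, for $q>1$,

$$\int g_1^qg_0^{1-q}\le\Big(\max_{k,l}\int f_k^qf_l^{1-q}\Big)^{|J|}.$$

This is finite for $q$ close to one. Integrating out $X_{J^c}$ does not increase the $L^q$ norm of the density. □

By martingale convergence, $W_S$ is the almost sure limit of the corresponding ratios of path sums over $[-k,k]$. We write $W_t^e$, or $W_t$, when $S=\{(t,e)\}$. Thus $\mathbb EW_S\le1$ and $\mathbb EW_t^{(i,j)}=\pi_i$.

**Lemma 9.** *Let $J$ be an interval of length $\ell=o(\log n)$. At the true parameter, let $g(y)=\sum_xw_x\prod_{t\in J}f_{x_t}(y_t)$, where the sum runs over a nonempty set of paths and $e^{-C\ell}\le w_x\le1$. Let $D_g(y)$ be the least cost in this set. For fixed $B$, uniformly in $|y|^2\le B\log n$,*

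$$\log g(y)=-D_g(y)+o(\log n),\qquad\frac{d}{ds}\log g(e^{s/2}y)\Big|_{s=0}=-D_g(y)+o(\log n).$$

*Proof.* Let $g_x$ be the summand for $x$. Both $\log g_x$ and its derivative in $s$ equal minus the cost of $x$, up to $O(\ell+\sqrt\ell\,|y|)=o(\log n)$. There are at most $K^\ell$ summands, which gives the first claim.

Put $\omega_x=g_x/g$. Up to $o(\log n)$, the derivative of $\log g$ is

$$\sum_x\omega_x\log g_x=\log g+\sum_x\omega_x\log\omega_x=\log g+O(\ell).\qquad\square$$

### 3.2. The tail of the score

Fix $e=(i,j)\in\mathcal Z$, and write $\rho=\rho_e$, $r=r_e$ and $\kappa=1/\rho\in(1,\infty]$. Let $J=[1-N,M+N]$ and $\ell=|J|$. Let $g$ and $g_*$ be the densities of $Y_J$ under $\mathbb P$ and $\sum_{t=1}^MQ_{\{(t,e)\}}$, respectively. Define

$$T=\sum_{t=1}^MW_t,\qquad T'=\frac{g_*(Y_J)}{g(Y_J)}.$$

**Lemma 10.** *Fix $0<\beta_1<\beta_2$ and $\lambda>0$. If $\rho>0$, then uniformly in $n^{\beta_1}\le x\le n^{\beta_2}$,*

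$$\mathbb P(T>x)=x^{-\kappa+o(1)},\qquad\frac{\mathbb P(T>\lambda x)}{\mathbb P(T>x)}\to\lambda^{-\kappa}.$$

*If $\rho=0$, then $\mathbb P(T>n^{\beta_1})$ is negligible. The same statements hold for $T'$.*

*Proof.* By Lemma 13, $T=(1+o(1))T'$ on $\Omega_n$, so it suffices to treat $T'$. Extend $y\in(\mathbb R^d)^J$ by zeros. Then $D_g=D$. By (2) and translation invariance, $D_*:=D_{g_*}\ge(1-\rho)D$. For $D(y)\le B\log n$, Lemma 9 gives

$$\log T'=D-D_*+o(\log n)\le\rho D+o(\log n).\tag{3}$$

*Step 1. Upper bound.* The true hidden path is allowed. Therefore $\sqrt{2D(Y_J)}$ is at most the norm of a standard normal vector in $\mathbb R^{d\ell}$ plus $C\sqrt\ell$. Gaussian concentration yields

$$\mathbb P(D(Y_J)\ge z)\le e^{-z+o(\log n)}\qquad\text{for }0\le z\le B\log n.\tag{4}$$

Since $B$ is arbitrary, (3) and (4) prove the upper bound and the claim for $\rho=0$.

*Step 2. Lower bound.* Fix $0<\delta<\rho/2$. Choose a finitely supported $y^0$ with $D(y^0)=1$ and $D_e(y^0)\le1-\rho+\delta$, and shift it so that the forbidden step is step 1. Its support lies in $J$ for large $n$.

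Put $z=\log x/(\rho-2\delta)$. On the unit cube centred at $\sqrt z\,y^0$, all costs vary by $O(\sqrt{\ell\log n})=o(\log n)$. Hence $T'>x$ and $g\ge e^{-z-o(\log n)}$ throughout this cube. Letting $\delta\downarrow0$ proves the lower bound.

*Step 3. Dilation.* Let

$$A_x=\{y:T'(y)>x,\ D(y)\le(\kappa+\delta)\log x\}.$$

By (4) and Step 2, $\mathbb P(Y_J\in A_x)\sim\mathbb P(T'>x)$. By (3), for large $n$ we have on $A_x$

$$D=(\kappa+O(\delta))\log x,\qquad D-D_*=(1+O(\delta))\log x.$$

Fix $\tau\in\mathbb R$ and multiply $y$ by $e^{s/2}$, with $s$ running from $0$ to $\tau/\log x$. Costs are multiplied by $e^s=1+o(1)$, so these two estimates persist. By the second part of Lemma 9, $\log T'$ changes by $\tau+O(\delta)$ and $\log g$ changes by $-\kappa\tau+O(\delta)$. The Jacobian is $\exp(d\ell\tau/(2\log x))\to1$. A change of variables gives

$$\mathbb P(T'>xe^{\tau-C\delta})\ge(1+o(1))e^{-\kappa\tau-C\delta}\,\mathbb P(T'>x).$$

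Take $\tau>\log\lambda$, let $\delta\downarrow0$, and then let $\tau\downarrow\log\lambda$. The ratio in the lemma thus has lower limit at least $\lambda^{-\kappa}$, uniformly in $x$. Applying this with $1/\lambda$ at the point $\lambda x$ gives the matching upper limit. □

Below, $\|\cdot\|_p$ is the $\ell^p$ norm over $1\le t\le n$. Enlarging this range by $L$ on both sides does not affect the bounds.

**Lemma 11.** *(a) If $\rho>0$, then $\mathbb P(W_0>x)=x^{-\kappa+o(1)}$ as $x\to\infty$. In all cases $\mathbb EW_0^q<\infty$ for $1\le q<\kappa$, and $\|W\|_p=\tilde O(n^{\max(\rho,1/p)})$ for $p\ge1$.*

*(b) If $\psi$ is 1-Lipschitz and $0\le\psi\le n$, then*
$$\operatorname{Var}\sum_{t=1}^n\psi(W_t)\le CnL\,\mathbb E\psi(W_0)^2+1.$$

*(c) $\sum_{t=1}^n(W_t-\pi_i)=\tilde O(n^r)$. For an allowed pair this holds with $r=1/2$.*

*Proof.* (a) Use Lemma 10 and
$$\mathbb P(W_0>x)\le\mathbb P(T>x)\le M\,\mathbb P(W_0>x/M).$$
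For $q\le p$ with $1\le q<\kappa$, we have $\|W\|_p\le\|W\|_q=O_P(n^{1/q})$.

(b) By Lemma 13, $\psi(W_t)$ differs negligibly in $L^1$ from a bounded function of $Y_{I_t}$. By the mixing inequality (11), covariances at lags above $3L$ are negligible.

(c) Put $h=n^r$ and take $1<q<1/r$. Then $\mathbb E\min(W_0,h)^2\le Ch^{2-q}$ and $\mathbb E(W_0-h)^+\le Ch^{1-q}$. Apply (b) to $\min(W_t,h)$ and Markov's inequality to the remainder, and let $q\uparrow1/r$. For an allowed pair, $W_t\le1/\Phi_{0,e}$, and the proof of (b) applies directly. □

### 3.3. The likelihood equations

Regard $\mathcal L_n$ as a polynomial in the entries of $\Phi$, and put $U^e=\partial\log\mathcal L_n/\partial\Phi_e$. Define

$$V_t(\theta)=\sum_{S\ne\emptyset}\Phi^SW_S,\qquad\Phi^S=\prod_{(s,e')\in S}\Phi_{e'},$$

where $S\subset I_t\times\mathcal Z$ has distinct times. For fixed $k$, if the forbidden entries are at most $\varepsilon\le\gamma_n$, the terms with $|S|\ge k$ have a common upper bound of mean $O((L\varepsilon)^k)$.

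**Lemma 12.** *For every pair $e=(i,j)$, uniformly in $|\theta-\theta_0|\le\gamma_n$,*

$$U^e(\theta)=\sum_{t=1}^n\frac{W_t^e}{1+V_t(\theta)}+\tilde O(\sqrt n).\tag{5}$$

*Moreover, there are random variables $\Delta_n=\tilde O(\sqrt n)$ such that, with probability tending to one,*

$$\sum_{t=1}^n\Big(\frac{W_t^e}{1+V_t(\hat\theta)}-\pi_i\Big)\le\Delta_n,\quad\text{with equality if }\hat\Phi_e>0.\tag{6}$$

*Proof.* We have $U^e=\sum_{t<n}U_t^e$, where $U_t^e$ is (1) with $E_e$ at step $t$, divided by (1).

Let $L<t<n-L$ and work on $\Omega_n$. By Lemma 13, we may replace everything outside $I_t$ by the true stationary model, at negligible relative error. Inside $I_t$, replace $\nu$ and the allowed entries by their true values. This multiplies each path weight by $1+O(L\gamma_n\log^2n)$. Expanding in the forbidden entries turns the ratio into

$$\frac{W_t^e+R_t}{1+V_t},\qquad R_t=\sum_{S\neq\emptyset}\Phi^SW_{S\cup\{(t,e)\}},$$

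where $S$ avoids time $t$. Since $\mathbb E\sup_\theta R_t=O(L\gamma_n)$ and $\sum_tW_t^e=O_P(n)$, the total error is $\tilde O(\sqrt n)$.

For the remaining $O(L)$ times, reroute each path through allowed transitions within distance $m$ of $t$. This gives
$$U_t^e\le\exp\Big(C\sum_{|s-t|\le m}(1+|Y_s|^2)\Big).$$
The largest $|Y_s|^2$ involved is $O_P(\log L)$, so these terms sum to $\tilde O(1)$. So do the corresponding $W_t^e$. This proves (5).

At a local maximum there are multipliers $\lambda_k$ with $U^{(k,l)}(\hat\theta)\le\lambda_k$, and equality holds if $\hat\Phi_{kl}>0$. The posterior expected number of transitions $k\to l$ is therefore

$$\hat\Phi_{kl}U^{(k,l)}(\hat\theta)=\lambda_k\hat\Phi_{kl}.\tag{7}$$

Along any path, the numbers of entries to and exits from a state differ by at most one. Hence $\lambda\ge0$, $\sum_k\lambda_k=n-1$ and $\lambda\hat\Phi-\lambda=O(1)$. By Lemma 14, $\lambda\Phi_0-\lambda=O_P(n\gamma_n)$, and irreducibility gives $\lambda=n\pi+O_P(n\gamma_n)$. Now (6) follows from (5). □

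### 3.4. Proof of Theorem 4

*Proof.* (a) If $\rho\le1/2$, use Lemma 14. Otherwise fix $0<\delta<\rho$, and put $x=n^{\rho-\delta}$ and $\psi(w)=\min\{(w-x)^+,x\}$.

If $\hat\Phi_e\ge1/x$, then $V_t(\hat\theta)\ge W_t/x$, so $W_t/(1+V_t)\le W_t-\psi(W_t)/2$. On this event, (6) and Lemma 11(c) bound $\sum_t\psi(W_t)$ by a quantity of order $\tilde O(n^\rho)$.

However, by Lemma 11(a) this sum has mean
$$nx^{1-\kappa+o(1)}=n^{\rho+\delta(\kappa-1)+o(1)}.$$
By Lemma 11(b), its variance divided by its squared mean is at most $n^{-\kappa\delta+o(1)}$. Since $\kappa>1$, we conclude that $\mathbb P(\hat\Phi_e\ge1/x)\to0$.

(b) *Case $s>r$.* Put $\varepsilon_n=n^{-s}$ and $V=V(\theta_{\varepsilon_n})$. Lemma 11 gives $\|W\|_2=\tilde O(n^r)$, and hence

$$\|V\|_2\le(2L+1)\varepsilon_n\tilde O(n^r)+O_P(nL^2\varepsilon_n^2)=o_P(1).$$

By (5) and Lemma 11(c), uniformly in $0\le\varepsilon\le\varepsilon_n$,

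$$\frac d{d\varepsilon}\log\mathcal L_n(\theta_\varepsilon)=U^e-\sum_l\Phi_{0,il}U^{(i,l)}\ge-\|W\|_2\|V\|_2-\tilde O(n^r).$$

Integration shows that the likelihood ratio $\Lambda_n$ of $\theta_{\varepsilon_n}$ to $\theta_0$ is at least $1-o_P(1)$. The total variation distance equals $\int(1-\Lambda_n)^+dP^n_{\theta_0}$, so it tends to zero.

*Case $s<r$.* If $s<1/2$, use the test (12). Otherwise $s<\rho$. Divide the sample into stretches of length $m+\ell$, and evaluate $T'$ on the last $\ell$ observations of each. Reject $\theta_0$ if some value exceeds $x=n^{\rho+\delta}$. By Lemma 10, the rejection probability under $\theta_0$ tends to zero.

Under $\theta_\varepsilon$, given everything before a stretch, these $\ell$ observations have density at least $c\varepsilon g_*$. The conditional probability of an exceedance is thus at least $c\varepsilon x\,\mathbb P(T'>x)$. Summed over the stretches, these bounds give $n^{\rho-s-\delta(\kappa-1)+o(1)}$, which diverges for small $\delta$. The rejection probability therefore tends to one. □

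### 3.5. Proof of Theorem 5

*Proof.* Let $k_n=\lfloor n/(M+2N)\rfloor$ and $b=b_n=\inf\{x:\mathbb P(T>x)\le1/k_n\}$. Lemma 10 gives $b=n^{\rho+o(1)}$ and

$$k_n\mathbb P(T>bz)\to z^{-\kappa},\qquad k_n\mathbb P(T>bz)\le C\max(z^{-\kappa_1},z^{-\kappa_2})\tag{8}$$

for all $z>0$, where $1<\kappa_1<\kappa<\kappa_2<2$ are fixed.

To verify the bound for $bz\in[n^{\beta_1},n^{\beta_2}]$, iterate the ratio limit with $\lambda=2$. Below this range use $k_n\le n$, with $\beta_1$ small. Above it use $\mathbb ET^q\le CM^q$, with $\kappa_1<q<\kappa$ and $\beta_2$ large.

*Step 1. A monotone equation.* Put $\bar W_t=\sum_{s\in I_t}W_s$. For $|\theta-\theta_0|\le\gamma_n$,
$$0\le V_t(\theta)-\Phi_e\bar W_t\le V_t',$$
where $V_t'$ collects the other terms with all forbidden entries set to $\gamma_n$. Let $p=1/(1-\rho)>2$. The contributions to $\|V'\|_p$ are bounded as follows.

- Singletons of a type $e'\ne e$ contribute $\gamma_n\tilde O(n^{\max(\rho_{e'},1/p)})$, by Lemma 11.
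- Pairs contribute $O_P(L^2\gamma_n^2n^{1/q_0})$, by Lemma 8 and $\|\cdot\|_p\le\|\cdot\|_{q_0}$.
- Larger sets contribute $O_P(nL^3\gamma_n^3)$.

Thus $\|V'\|_p=O_P(n^{-c})$, and $\sum_tW_tV_t'\le\|W\|_\kappa\|V'\|_p=o_P(b)$. Define the nonincreasing function

$$G_n(u)=\frac1b\sum_{t=1}^n\Big(\frac{W_t}{1+u\bar W_t/b}-\pi_i\Big).$$

By (6), $G_n(b\hat\Phi_e)\le\Delta_n'$ for some $\Delta_n'=o_P(1)$, with equality if $\hat\Phi_e>0$. For every $u\ge0$ and $\delta>0$, it follows that

$$\mathbb P(G_n(u)<-\delta)-o(1)\le\mathbb P(b\hat\Phi_e\le u)\le\mathbb P(G_n(u)\le\delta)+o(1).\tag{9}$$

We now show that $G_n(u)\xrightarrow{d}G(u)$ for each fixed $u\ge0$.

*Step 2. Truncation.* With $\phi(z)=uz/(1+uz)$,

$$G_n(u)=\frac1b\sum_t(W_t-\pi_i)-\frac1b\sum_tW_t\,\phi(\bar W_t/b).$$

Put $h=n^{4\rho/5}$, $W_t'=(W_t-h)^+$ and $\bar W_t'=\sum_{s\in I_t}W_s'$. Since $\rho>1/2$,

$$n\,\mathbb E\min(W_0,h)^2\le n^{(1+8\rho)/5+o(1)}\le b^2n^{-c}.$$

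We may therefore replace $W_t,\bar W_t,\pi_i$ by $W_t',\bar W_t',\mathbb EW_0'$, at error $o_P(1)$. For the first sum this follows from Lemma 11(b). In the second, the error is at most $CLb^{-2}\|W\|_2\|\min(W,h)\|_2$.

Call $t$ *large* if $W_t>h$. This has probability $n^{-4/5+o(1)}$. By Lemma 13 and (11), two given times more than $2N$ apart are both large with probability at most $n^{-8/5+o(1)}$. So, with probability tending to one, no two large times in $[1-L,n+L]$ are at a distance in $(2N,L]$, and no large time lies within $2L$ of $1$ or $n$.

*Step 3. Blocks.* Divide the sample into $k_n$ blocks of length $M$, each followed by a gap of length $2N$. Let $\xi_k$ and $\eta_k$ be the sums of $W_t'/b$ over the $k$th block and the $k$th gap. Let $\eta_k^+$ be the sum over this gap enlarged by $4N$ on both sides.

We have $T-Mh\le b\xi_1\le T$. Hence (8), integration by parts and dominated convergence give

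$$k_n\mathbb E\chi(\xi_1)\to\int_0^\infty\chi(z)\kappa z^{-\kappa-1}dz\tag{10}$$

for every $C^1$ function with $\chi(0)=0$ and $|\chi'(z)|\le C\min(z,1)$.

The function $\chi_0(z)=z^2/(1+z)$ is superadditive. By stationarity,

$$k_n\mathbb E\chi_0(\eta_1^+)\le\frac{k_n\mathbb E\chi_0(\xi_1)}{\lfloor M/(10N)\rfloor}\to0.$$

Work on the event at the end of Step 2, and let $t$ be large. If $t$ lies in block $k$, then $\bar W_t'\ge b\xi_k$, with equality unless $t$ is within $2N$ of a gap. If $t$ is in gap $k$ or within $2N$ of it, then $\bar W_t'\le b\eta_k^+$. Consequently

$$0\le\frac1b\sum_tW_t'\phi(\bar W_t'/b)-\sum_k\xi_k\phi(\xi_k)\le C\sum_k\chi_0(\eta_k^+)=o_P(1).$$

With $\psi(z)=z/(1+uz)$, we obtain

$$G_n(u)=\sum_k\big(\psi(\xi_k)-\mathbb E\xi_k\big)+\sum_k(\eta_k-\mathbb E\eta_k)+o_P(1).$$

*Step 4. Characteristic functions.* Collect the indices $k$ in groups of size $j_n=\lceil n^{1/4}\rceil$. Discard $3L$ indices between successive groups, and discard any incomplete group. By Step 2, some discarded $\xi_k$ is nonzero with probability at most $n^{3/4-4/5+o(1)}$. The expected number of pairs of nonzero $\xi_k$ in a common group is at most $n^{5/4-8/5+o(1)}$. Both bounds tend to zero.

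By Lemma 13 and (11), the characteristic function of the retained sum of the $\psi(\xi_k)$ factorizes over the groups, up to a negligible error. Each factor is $1+j_n\mathbb E(e^{\mathrm i\omega\psi(\xi_1)}-1)$, up to a constant times the expected number of nonzero pairs in that group. Replacing these factors by exponentials costs at most $n^{5/4-8/5+o(1)}$ in total. Restoring the discarded indices and the centring gives

$$\mathbb E\exp\Big(\mathrm i\omega\sum_k(\psi(\xi_k)-\mathbb E\xi_k)\Big)=\exp\Big(k_n\mathbb E\big[e^{\mathrm i\omega\psi(\xi_1)}-1-\mathrm i\omega\xi_1\big]\Big)+o(1).$$

By (10), this converges to

$$\exp\int_0^\infty\big(e^{\mathrm i\omega\psi(z)}-1-\mathrm i\omega z\big)\kappa z^{-\kappa-1}dz=\mathbb Ee^{\mathrm i\omega G(u)}.$$

The same calculation applies to the gaps with $\psi(z)=z$. Its exponent is $O(k_n\mathbb E\chi_0(\eta_1))\to0$, so the centred gap sum is $o_P(1)$. Thus $G_n(u)\xrightarrow{d}G(u)$.

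*Step 5. Conclusion.* An infinitely divisible law with infinite Lévy measure has no atoms (Sato [14], Theorem 27.4). Hence (9) gives, for every $u\ge0$,

$$\mathbb P(b\hat\Phi_e\le u)\to\mathbb P(G(u)\le0)=\mathbb P(u_\rho^*\le u).$$

Finally, $G(0)$ is a centred stable variable of index $\kappa\in(1,2)$ without negative jumps. Such a variable is nonpositive with probability $1/\kappa$ (Bertoin [5], Chapter VIII). Taking $u=0$ completes the proof. □

### 3.6. Proof of Theorem 6

*Proof.* Write the allowed entries as $(1-\varepsilon_k)\Phi^\circ_{kl}$, where $\varepsilon_k$ is the forbidden mass in row $k$. Then $\vartheta$ parametrizes $(\Phi^\circ,\nu)$. By Theorem 4,
$$\hat\varepsilon:=\sum_{e\in\mathcal Z}\hat\Phi_e=O_P(n^{-1/2-c}).$$
Let $\mathcal L_n^\circ(\vartheta)$ be the stationary likelihood of the submodel.

We compare the posterior laws of $(X_t,X_{t+1})$ under $\hat\theta$ and $\hat\vartheta$, for $L<t<n-L$. First condition the former on the absence of forbidden steps in $I_t$. By (7), the resulting changes in total variation sum to at most $(2L+1)n\hat\varepsilon$. Next remove the factors $1-\hat\varepsilon_k$ in $I_t$, at a cost of $O(L\hat\varepsilon)$ for each $t$. By Lemma 13, the remaining difference is negligible.

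Both $\vartheta$-scores are sums of posterior expectations of the same complete-data terms, apart from a bounded initial term. On $\Omega_n$ these terms are $O(\log^2n)$. The scores therefore differ by
$$O_P\big(L(1+n\hat\varepsilon)\log^2n\big)=o_P(\sqrt n).$$
Since $\nabla_\vartheta\log\mathcal L_n(\hat\theta)=-\nabla p_n$, we get $\nabla\log\mathcal L_n^\circ(\hat\vartheta)=o_P(\sqrt n)$.

The submodel has an ergodic chain, an interior true parameter and Gaussian densities. Lemmas 1 and 2 of [6] therefore apply. They state that

$$n^{-1/2}\nabla\log\mathcal L_n^\circ(\vartheta_0)\xrightarrow{d}N(0,I_\circ),\qquad n^{-1}\nabla^2\log\mathcal L_n^\circ(\vartheta_n)\xrightarrow{P}-I_\circ$$

whenever $\vartheta_n\to\vartheta_0$ almost surely. By passing to subsequences, convergence in probability suffices.

If $I_\circ v=0$ for some $v\ne0$, the likelihood ratio at $\vartheta_0+hv/\sqrt n$ would tend to one for every fixed $h$. This contradicts (12) for large $h$. So $I_\circ$ is nonsingular, and a Taylor expansion of the score finishes the proof. □

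## 4. Conclusion

The number $\rho_e$ measures how poorly allowed paths imitate a forbidden transition at large observations. It determines the smallest detectable transition probability, and the penalized MLE converges at that rate up to a factor $n^{o(1)}$. In the setting of Theorem 5, it is also the limiting probability of recovering the zero exactly.

For $\rho_e\le1/2$ we have determined only the exponent. The joint limit law of several estimates with $\rho_e\ge1/2$ remains open, since their scores may be large on the same observations. Periodic chains are not covered.

## A. Mixing and forgetting

Let $A$ depend on the observations up to time $t$, and let $B$ depend on those from time $t+k$ on, where $k\ge1$. Conditioning on $(X_t,X_{t+k})$ and using $(\Phi_0^k)_{ij}/\pi_j=1+O(e^{-ck})$ gives

$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le Ce^{-ck}\,\mathbb P(A)\mathbb P(B).\tag{11}$$

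This permits the blocking in Section 3.5, a standard device for heavy-tailed sums (see Davis and Hsing [10]). Forgetting under a primitive t.p.m. is also classical (Le Gland and Mevel [12]). We need a version with windows of length $o(\log n)$ and a negligible exceptional event.

**Lemma 13.** *There are a neighbourhood of $\theta_0$ and events $\Omega_n$ with negligible complement on which the following statements hold uniformly.*

1. *$|Y_t|\le\log n$ for $|t|\le3n$.*
2. *Let $|t|\le2n$. Consider a ratio of two path sums which differ only at step $t$, where the numerator has $E_e$ and the denominator has $\Phi$. Suppose the other weights in $[t-N,t+N]$ come from a parameter $\theta$ in the neighbourhood. Deleting or changing the nonnegative weights outside this window, while keeping the denominator positive, multiplies the ratio by $1+o(1)$.*
3. *With $L$ in place of $N$, this relative error is negligible.*

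*Proof.* The first statement follows from the Gaussian tail bound.

Split each half of a window into runs of $m$ times. Call a run *good* if all its observations satisfy $|Y_s|\le a$. Given the hidden chain, runs are independently bad with probability at most $Ce^{-ca^2}$. The probability that more than half are bad is thus at most $e^{-ca^2N}$. Since $a^2N/\log n\to\infty$, this remains negligible after a union bound over all windows of both lengths. Exclude these events from $\Omega_n$.

Over a good run, the product of the matrices $\operatorname{diag}(f_k(Y_s))\Phi$ has entries in $[e^{-Ca^2},C]$. Its projective diameter is therefore at most $Ca^2$. By Birkhoff's theorem, a positive matrix of projective diameter $\Delta$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$. Nonnegative matrices without zero rows or columns do not expand this metric (Seneta [16], Chapter 3).

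Consequently a window of radius $R\in\{N,L\}$ determines the forward and backward vectors $v,w$ at step $t$ up to projective distance

$$Ca^2\exp(-cRe^{-Ca^2}).$$

As $e^{Ca^2}=(\log n)^{o(1)}$, this tends to zero for $R=N$ and is negligible for $R=L$. The ratio in question is $v^{\mathsf T}E_ew/v^{\mathsf T}\Phi w$. Its logarithm changes by at most twice this distance. □

## B. A preliminary rate

We use the usual combination of exponential tests and a net, going back to Le Cam.

**Lemma 14.** *For every $\theta$ near $\theta_0$ there is an event $A_\theta$, determined by the sample, such that for arbitrary initial distributions*

$$P^n_{\theta_0}(A_\theta)+P^n_\theta(A_\theta^c)\le Ce^{-cn|\theta-\theta_0|^2}.\tag{12}$$

*Furthermore, $\mathbb P(|\hat\theta-\theta_0|\le\gamma_n)\to1$.*

*Proof.* The stationary pair density $\sum_{k,l}\pi_k(\Phi)\Phi_{kl}f_k(y)f_l(y')$ extends smoothly to matrices near $\Phi_0$ with row sums one. We claim that its derivative at $\theta_0$ is injective.

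Suppose it vanishes in the direction $(\dot\Phi,\dot\nu)$. Integrating out $y'$ gives $\sum_k(\dot\pi_k+\pi_kh_k)f_k=0$, where $h_k=\dot f_k/f_k$ is a polynomial that is constant only if $\dot\nu_k=0$. Distinct Gaussian densities are linearly independent over the polynomials, as one sees by going to infinity along a generic line. Hence $\dot\nu=0$ and $\dot\pi=0$. Linear independence of the products $f_k(y)f_l(y')$ then gives $\dot\Phi=0$.

It follows that some bounded vector-valued function of $(Y_1,Y_2)$ has a stationary mean $\tau(\theta)$ with $|\tau(\theta)-\tau(\theta_0)|\ge c|\theta-\theta_0|$ near $\theta_0$. In this neighbourhood, the chain $(X_t,Y_t,X_{t+1},Y_{t+1})$ satisfies a uniform Doeblin condition. By Hoeffding's inequality for such chains (Glynn and Ormoneit [11]), the sample mean deviates from $\tau(\theta)$ by more than $x$ with probability at most $Ce^{-cnx^2}$. This gives (12).

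A change of measure on $A_\theta^c$ now yields

$$\mathbb P\Big(\log\frac{\mathcal L_n(\theta)}{\mathcal L_n(\theta_0)}\ge-2\sqrt n|\theta-\theta_0|\Big)\le Ce^{2\sqrt n|\theta-\theta_0|-cn|\theta-\theta_0|^2}.$$

This is uniformly negligible for $|\theta-\theta_0|\ge\gamma_n/2$.

Choose a net of polynomial size such that every $\theta$ near $\theta_0$ has a net point $\theta'$ with $|\theta'-\theta|\le Cn^{-2}$ and $\Phi'\ge(1-n^{-2})\Phi$ entrywise. On $\Omega_n$ we have $\log\mathcal L_n(\theta')\ge\log\mathcal L_n(\theta)-1$. By Definition 2, with probability tending to one, $\hat\theta$ lies in the neighbourhood and

$$\log\mathcal L_n(\hat\theta)-\log\mathcal L_n(\theta_0)\ge-\sqrt n|\hat\theta-\theta_0|.$$

A union bound over the net shows that $\mathbb P(|\hat\theta-\theta_0|>\gamma_n)\to0$. □
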